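# Beyond the Overcomplete DFT: Nearly Logarithmic Sparsity per Path for Massive MIMO-OFDM Channels at High Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how sparsely a multipath channel with off-grid angles and delays can be represented in a Kronecker dictionary. For a channel tensor with $d$ modes, the standard overcomplete DFT expansion uses $O(\log^d(1/\varepsilon))$ atoms per path for accuracy $\varepsilon$, because leakage multiplies across modes. This multiplication is shown to be avoidable. For fixed $d$ and $\gamma\in(0,1]$, sufficiently small $\varepsilon$, and mode sizes at least $\log^2(1/\varepsilon)$, explicit factor matrices represent every path with $\log^{1+\gamma}(1/\varepsilon)$ atoms. Their redundancy depends only on $d$ and $\gamma$. In contrast, for $d\ge2$ and mode sizes at least $\log^4(1/\varepsilon)$, an overcomplete DFT with any fixed oversampling needs $\log^{2d/(d+1)-o(1)}(1/\varepsilon)$ atoms for most paths, however they are selected. A further bound shows that no exponent below one is attainable for all $d$ at constant redundancy. The results are asymptotic in $\varepsilon$ and concern representation, not recovery from pilots.**

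## I. Introduction

Sparse channel estimation rests on the premise that a channel with few propagation paths has few significant coefficients in a known dictionary [1], [2]. Physical angles and delays do not lie on a grid, so each path leaks into many coefficients. In the DFT basis, the energy left outside the $s$ largest coefficients of a typical one-dimensional path decays only as $1/s$ [3].

Shakeri *et al.* [1] model a massive MIMO-OFDM channel as a tensor with one factor matrix for each of three modes: angle of arrival, angle of departure, and delay. Their repetitive block diagonal (RBD) training model preserves this structure. They observe that overcomplete DFT factors lower the reconstruction error, and they suggest that carefully designed factors could do better. Related work optimizes or learns bases and dictionaries for channels [3]–[6], or builds them from prolate sequences [7].

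The benchmark for any such design is bandlimited interpolation. With twofold oversampling, it uses $O(\log(1/\varepsilon))$ atoms in each mode, and hence $O(\log^d(1/\varepsilon))$ atoms per path in $d$ modes. The same count is the spreading cost of the nonuniform FFT [8], [9]. To our knowledge, no dictionary of bounded redundancy was known to lower the exponent $d$. This leads to the following question: *Can designed factor matrices beat the overcomplete DFT by more than a constant, or must leakage multiply across modes?*

We show that leakage need not multiply. Theorem 1 gives factor matrices of constant redundancy that need only $\log^{1+\gamma}(1/\varepsilon)$ atoms per path, for any fixed $d$ and $\gamma\in(0,1]$. It requires small $\varepsilon$ and mode sizes at least $\log^2(1/\varepsilon)$. It makes no assumption on the locations or separation of the paths.

Two lower bounds put this in context. Theorem 2 shows that, for mode sizes at least $\log^4(1/\varepsilon)$, no selection of DFT atoms with fixed oversampling can match the construction when $d\ge2$ and $\gamma$ is small. For three modes, the DFT needs an exponent of at least $3/2$. Theorem 3 shows that no dictionary whose size is polynomial in $\log(1/\varepsilon)$ has an exponent below $d/(d+1)$, provided the mode sizes are at least $\log(1/\varepsilon)$.

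The construction draws on work on polynomial evaluation. Kedlaya and Umans [10] split exponents into digits and repeatedly shorten the numbers involved, and Ghosh *et al.* [11] treat approximate evaluation over the complex numbers. Both use modular arithmetic on the data. They are therefore not linear over $\mathbb C$ and do not yield dictionaries. The closest precedent is the linear data structure of Bhargava *et al.* [12] for finite fields of small characteristic. It passes a curve through the query point and through many points of a small subfield. We use the same curve idea, with an iterated shortening of binary expansions in place of the subfield.

We also borrow three other devices. The use of derivatives to save space comes from multiplicity codes [13] and also appears in [12]. Our truncated exponential is a reverse form of Saxena's duality trick [14]. The use of integer determinants in Theorem 2 follows Bombieri and Pila [15]. The non-rigidity of Fourier matrices [16] is related in spirit, but concerns frequencies on a grid.

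*Notational Convention:* Vectors and matrices are bold, and tensors are also underlined. We write $\mathrm e(x)=\exp(\mathrm j2\pi x)$, $\operatorname{sinc}(x)=\sin(\pi x)/(\pi x)$, and $\langle\mathbf n,\mathbf x\rangle=\sum_i n_ix_i$. The number of nonzero entries of $\mathbf h$ is $\|\mathbf h\|_0$. The *weight* of a linear combination or polynomial is the sum of the moduli of its coefficients. A *$Q$-character* is a function $\mathbf n\mapsto\mathrm e(\langle\mathbf n,\mathbf c\rangle/Q)$ with $\mathbf c$ an integer vector. The constants $c,C>0$ may change between lines and depend at most on $d$. Throughout,
$$\Lambda\triangleq\log(1/\varepsilon).$$

## II. Problem Formulation

Let $N_1,\dots,N_d$ be the mode sizes and $N=\prod_iN_i$. Define
$$\mathbf a_{N_i}(\theta)=\big(\mathrm e(n\theta)\big)_{n=0}^{N_i-1},\qquad \mathbf a(\boldsymbol\theta)=\mathbf a_{N_1}(\theta_1)\otimes\cdots\otimes\mathbf a_{N_d}(\theta_d).$$
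With uniform linear arrays and equally spaced subcarriers, a channel with $N_p$ paths has the form
$$\operatorname{vec}(\underline{\mathbf G})=\sum_{p=1}^{N_p}\beta_p\,\mathbf a(\boldsymbol\theta_p).\tag{1}$$
The model of [1] has $d=3$ and $(N_1,N_2,N_3)=(N_R,N_T,N_0)$, the numbers of receive antennas, transmit antennas, and subcarriers. Planar arrays and Doppler shifts add further modes.

We seek factor matrices $\mathbf D_i\in\mathbb C^{N_i\times M_i}$, chosen independently of the channel, such that
$$\underline{\mathbf G}\approx\underline{\mathbf H}\times_1\mathbf D_1\times_2\cdots\times_d\mathbf D_d\tag{2}$$
with a sparse tensor $\underline{\mathbf H}$. The *atoms* are the columns of $\mathbf D=\mathbf D_1\otimes\cdots\otimes\mathbf D_d$, and $M_i/N_i$ is the *redundancy* of mode $i$. The $R$-fold overcomplete DFT has the factors with columns $\mathbf a_{N_i}(l/(RN_i))$, $0\le l<RN_i$.

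By linearity, an upper bound for one path gives an upper bound for (1). We call $\mathbf h$ an *$\varepsilon$-representation* of $\boldsymbol\theta$ if
$$\|\mathbf a(\boldsymbol\theta)-\mathbf D\mathbf h\|_2\le\varepsilon\sqrt N.$$
The lower bounds use this definition. The construction meets the stronger requirement that every entry has error at most $\varepsilon$.

## III. Sparse Channel Representation With Designed Factor Matrices

**Theorem 1.** *Let $d\ge1$ and $\gamma\in(0,1]$. There is $\varepsilon_0(d,\gamma)>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and all $N_i\ge\Lambda^2$. There are explicit matrices $\mathbf D_i\in\mathbb C^{N_i\times M_i}$, with entries of modulus at most one, such that every $\boldsymbol\theta\in\mathbb R^d$ admits a vector $\mathbf h$ with*
$$\|\mathbf a(\boldsymbol\theta)-(\mathbf D_1\otimes\cdots\otimes\mathbf D_d)\mathbf h\|_\infty\le\varepsilon.$$
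*The matrices can be chosen to satisfy either of the following sets of bounds.*

*(a) $M_i\le\exp(11d/\gamma)N_i$, $\ \|\mathbf h\|_0\le\Lambda^{1+\gamma}$, and $\|\mathbf h\|_1\le\exp(\log^2\Lambda)$.*

*(b) $M_i\le EN_i$, $\ \|\mathbf h\|_0\le E\Lambda$, and $\|\mathbf h\|_1\le E$, where*
$$E=\exp\big(C(\log\Lambda)^{2/3}\log\log\Lambda\big)=\Lambda^{o(1)}.$$

The proof has three parts. Lemma 1 reduces each mode to length $\Lambda^{1+o(1)}$. Writing the reduced indices in a small base then turns a path into an exponential in many variables of small range. Proposition 1 approximates such an exponential by few characters, at a cost independent of the number of variables. Finally, Lemma 3 stores these characters at constant redundancy.

**Lemma 1.** *Let $\Lambda\ge2$ and let $B$ be an integer with $20\Lambda\le B\le N_i$. There are at most $5N_i/B$ matrices $\boldsymbol\Psi\in\mathbb C^{N_i\times B}$, with absolute row sums at most $\Gamma=C\log\Lambda$, such that for every $\theta\in\mathbb R$ one of them satisfies*
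$$\|\mathbf a_{N_i}(\theta)-\omega\boldsymbol\Psi\mathbf a_B(\varphi)\|_\infty\le\varepsilon^2$$
*for some $\varphi\in\mathbb R$ and $|\omega|=1$.*

*Proof:* Let $m=\lceil2\Lambda\rceil$ and $\psi(u)=\operatorname{sinc}(u)\operatorname{sinc}^m(u/(2m))$. The Fourier transform of $\psi$ equals one on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. Poisson summation gives
$$\mathrm e(u\varphi)=\sum_{l\in\mathbb Z}\psi(u-l)\,\mathrm e(l\varphi),\qquad|\varphi|\le1/4.\tag{3}$$
Since $|\operatorname{sinc}(x)|\le\min\{1,1/(\pi|x|)\}$, we have $\sum_l|\psi(u-l)|\le C\log\Lambda$. The terms with $|u-l|\ge2m$ contribute at most $\pi^{-m}\le\varepsilon^2$.

Put $u_n=B/4+nB/(2N_i)$. For each of $\lceil4N_i/B\rceil$ equally spaced points $\theta_0\in\mathbb R/\mathbb Z$, define
$$\boldsymbol\Psi(n,l)=\mathrm e(n\theta_0)\psi(u_n-l),\qquad0\le n<N_i,\quad0\le l<B.$$
Write $\theta=\theta_0+\vartheta$ modulo one, with $|\vartheta|\le B/(8N_i)$. Set $\varphi=2N_i\vartheta/B$ and $\omega=\mathrm e(-B\varphi/4)$, so that $\mathrm e(n\vartheta)=\omega\,\mathrm e(u_n\varphi)$. Now apply (3). Every omitted index has $|u_n-l|\ge B/4\ge2m$. ∎

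For a positive integer $\kappa$, let $\mathbb L_\ell=2^{-\ell}(\mathbb Z+\mathrm j\mathbb Z)^\kappa$ be the set of points with $\ell$ binary places. The next lemma replaces one evaluation at a point with many places by evaluations at points with few.

**Lemma 2.** *Let $Q\ge2$ and $\ell_0\ge4$ be integers, $\mathbf x\in\mathbb L_{\ell_0}$, and $T=\lceil\log_2\log_2\ell_0\rceil$. There are an integer $\ell\le C\log Q$, at most $(6Q)^T\ell_0$ points $\mathbf x'\in\mathbb L_\ell$ with $\|\mathbf x'-\mathbf x\|_\infty\le3T$, and coefficients of weight at most $2^T$ such that*
$$F(\mathbf x)=\sum_{\mathbf x'}c_{\mathbf x'}F(\mathbf x')$$
*for every polynomial $F$ of total degree at most $Q$. The constant $C$ is absolute.*

*Proof:* We first record an interpolation rule. Let $2^a\ge K^2$ and $\mathcal Y=2^{-a}\mathbb Z\cap[-1,1]$. Markov's inequality states that $\max|p'|\le K^2\max|p|$ on $[-1,1]$ for real polynomials of degree at most $K$. It implies $\max_{[-1,1]}|p|\le2\max_{\mathcal Y}|p|$. By duality, every $y_0\in[-1,1]$ therefore has a rule
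$$p(y_0)=\sum_{y\in\mathcal Y}c_y\,p(y),\qquad\sum_y|c_y|\le2,\tag{4}$$
valid for all such polynomials, and hence also for complex ones. A rule of minimum weight can be chosen with linearly independent evaluation functionals. It then has at most $K+1$ nonzero coefficients.

*One round.* Let $\mathbf x\in\mathbb L_\ell$, put $w=w(\ell)=\lceil2\log_2(Q\ell)\rceil+1$, and suppose $\ell>72w$. Set $\nu=\lceil\sqrt{\ell/w}\rceil$ and $h=\lceil\ell/\nu\rceil$. Cutting the binary expansions into blocks of $h$ places gives
$$\mathbf x=\sum_{i=0}^{\nu-1}2^{-hi}\mathbf x^{(i)},\qquad\mathbf x^{(i)}\in\mathbb L_h,$$
where the entries of $\mathbf x^{(i)}$ have real and imaginary parts in $[0,1)$ for $i\ge1$. Consider the curve
$$\mathbf g(y)=\sum_{i=0}^{\nu-1}(y/2)^i\,\mathbf x^{(i)}.$$
It satisfies $\mathbf g(2^{1-h})=\mathbf x$ and $\|\mathbf g(y)-\mathbf x\|_\infty\le2\sqrt2<3$ on $[-1,1]$.

The polynomial $F\circ\mathbf g$ has degree less than $Q\nu$. Apply (4) with $K=Q\nu-1$ and $a=w-1$. This expresses $F(\mathbf x)$ through at most $Q\nu$ values $F(\mathbf g(y))$, with weight at most two and coefficients independent of $F$. The number of binary places of each $\mathbf g(y)$ is at most
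$$h+(\nu-1)w\le\ell'\triangleq\lfloor3\sqrt{\ell w}\rfloor.$$
The number of values is at most $Q\nu\le2Q\sqrt{\ell/w}\le6Q\,\ell/\ell'$.

*Iteration.* Repeat the round on all resulting points while $\sigma=\ell/w(\ell)$ exceeds $72$. Since $\ell'\ge\sqrt\ell$, we have $w(\ell)\le2w(\ell')$. The next ratio thus satisfies $\sigma'\le6\sqrt\sigma$, or $\sigma'/36\le(\sigma/36)^{1/2}$. The process stops after at most $T$ rounds. At that point $\ell\le72w(\ell)$, which forces $\ell\le C\log Q$. The factors $\ell/\ell'$ telescope, so there are at most $(6Q)^T\ell_0$ points. ∎

**Proposition 1.** *Let $\Lambda\ge2$ and let $Q\ge\max\{2,\log\Lambda\}$ be an integer. For every $\kappa\ge1$ and $\mathbf t\in\mathbb R^\kappa$, some combination of at most $\Lambda Q^{C\log Q}$ $Q$-characters, of weight at most $Q^{C\log Q}$, is within $\varepsilon$ of $\mathrm e(\langle\mathbf n,\mathbf t\rangle)$ at every point of*
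$$\Delta=\{\mathbf n\in\mathbb Z_{\ge0}^\kappa:\|\mathbf n\|_1<Q\}.$$
*The constant $C$ is absolute.*

*Proof:* *Step 1: Passing to a polynomial of low degree.* Write $\mathbf t=\mathbf t_0+\mathbf t_1$ modulo $\mathbb Z^\kappa$, where $16Q\mathbf t_0$ has integer entries in $[0,16Q)$ and $\|\mathbf t_1\|_\infty\le1/(32Q)$. Put $u_i=\mathrm e(t_{1,i})-1$, so that $|u_i|\le1/(4Q)$. Define
$$F_{\mathbf n}(\mathbf x)=\sum_{l=0}^Q\frac{(\langle\mathbf n,\mathbf x\rangle/Q)^l}{l!},\qquad x_i(\tau)=Q\sum_{l=1}^Q\frac{(-1)^{l-1}(\tau u_i)^l}{l}.$$
These are truncations of the exponential and the logarithm. As polynomials in $\tau$, they satisfy
$$F_{\mathbf n}(\mathbf x(\tau))\equiv\prod_i(1+\tau u_i)^{n_i}\pmod{\tau^{Q+1}}.$$

For $\mathbf n\in\Delta$, the right side has degree less than $Q$ and equals $\mathrm e(\langle\mathbf n,\mathbf t_1\rangle)$ at $\tau=1$. The left side has degree at most $Q^2$. Summing its coefficients of degree at most $Q$ by a DFT gives the exact identity
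$$\mathrm e(\langle\mathbf n,\mathbf t_1\rangle)=\sum_{\tau^{Q^2+1}=1}c_\tau F_{\mathbf n}(\mathbf x(\tau)),\qquad c_\tau=\frac1{Q^2+1}\sum_{l=0}^Q\tau^{-l}.\tag{5}$$
Its weight is at most $Q+1$, and every point in it has $\|\mathbf x(\tau)\|_\infty\le1/2$.

*Step 2: Rounding and shortening.* For $\mathbf n\in\Delta$ we have $|F_{\mathbf n}(\mathbf x)|\le\exp(\|\mathbf x\|_\infty)$. Also, $F_{\mathbf n}$ is $3$-Lipschitz for the maximum norm on $\{\|\mathbf x\|_\infty\le1\}$. Round each $\mathbf x(\tau)$ to $\mathbb L_{\ell_0}$, where $\ell_0=\lceil\log_2(3(Q+1)/\varepsilon)\rceil$. This changes (5) by at most $\varepsilon$. All later steps are exact.

Apply Lemma 2 to each rounded point. We have $\ell_0\le C\Lambda Q$ and $\log\Lambda\le Q$, so $T\le C\log Q$. Thus $\mathrm e(\langle\mathbf n,\mathbf t\rangle)$ is approximated by at most $\Lambda Q^{C\log Q}$ functions
$$\mathbf n\mapsto\mathrm e(\langle\mathbf n,\mathbf t_0\rangle)F_{\mathbf n}(\mathbf x'),\tag{6}$$
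with weight at most $Q^C$. Here $\mathbf x'\in\mathbb L_\ell$, and both $\ell$ and $\|\mathbf x'\|_\infty$ are at most $C\log Q$. In particular, (6) has modulus at most $Q^C$ on $\Delta$.

*Step 3: Returning to characters.* The entries of $16Q\mathbf t_0$, and the real and imaginary parts of the entries of $2^\ell\mathbf x'$, are integers of modulus at most $Q^C$. Expand their positive and negative parts in binary. This gives $J\le C\log Q$ vectors $\mathbf v_1,\dots,\mathbf v_J\in\{0,1\}^\kappa$ whose complex span contains $\mathbf t_0$ and $\mathbf x'$.

On $\Delta$, the function (6) therefore depends only on
$$(\langle\mathbf n,\mathbf v_1\rangle,\dots,\langle\mathbf n,\mathbf v_J\rangle)\in\{0,\dots,Q-1\}^J.$$
Extend it by zero to this whole cube and take its $J$-dimensional DFT. The result has $Q^J$ terms, each with a coefficient of modulus at most $Q^C$. Each term has the form $\mathrm e(\langle\mathbf n,\sum_ik_i\mathbf v_i\rangle/Q)$ with integers $k_i$, so it is a $Q$-character. Multiplying the counts and the weights completes the proof. ∎

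Proposition 1 already suffices for part (b). For part (a), we lower the denominator of the characters in exchange for polynomial factors.

**Lemma 3.** *Let $b,r,q,m$ be positive integers with $r\le b$ and $2\le m\le b$. On $\{\mathbf n\in\mathbb Z_{\ge0}^r:\|\mathbf n\|_1<b\}$, every $(qm)$-character is a linear combination of the functions*
$$\mathrm e(\langle\mathbf n,\mathbf c\rangle/q)\,(\mathbf n/b)^{\boldsymbol\alpha},\qquad\mathbf c\in\{0,\dots,q-1\}^r,\quad\boldsymbol\alpha\in\mathbb Z_{\ge0}^r,\quad\|\boldsymbol\alpha\|_1\le b/q.$$
*At most $q^m$ different vectors $\mathbf c$ occur, and the weight is at most $3q^m(4b^3)^{b/q}$.*

*Proof:* Write the integer vector of the character as $m\mathbf c'+\mathbf c''$, with $\mathbf c''\in\{0,\dots,m-1\}^r$. For $0\le i<m$, let $u_i$ be the sum of the $n_l$ with $c''_l=i$. The character equals
$$\mathrm e(\langle\mathbf n,\mathbf c'\rangle/q)\prod_i\mathrm e\big(iu_i/(qm)\big).$$

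Fix $\boldsymbol\rho\in\{0,\dots,q-1\}^m$. On the set where $\mathbf u\equiv\boldsymbol\rho\pmod q$, the numbers $v_i=(u_i-\rho_i)/q$ are nonnegative integers with sum at most $b/q$. On this set the product is a unimodular constant times
$$\prod_i\mathrm e(i/m)^{v_i}=\sum_{\substack{\mathbf k\in\mathbb Z_{\ge0}^m\\ \|\mathbf k\|_1\le b/q}}\ \prod_i\big(\mathrm e(i/m)-1\big)^{k_i}\binom{v_i}{k_i}.$$
The right side is a polynomial in $\mathbf n/b$ of degree at most $b/q$. Each linear factor $v_i-l$ of a binomial coefficient has weight at most $br+b\le2b^2$. The polynomial therefore has weight at most
$$\sum_{l\le b/q}\frac{(4b^2m)^l}{l!}\le3(4b^3)^{b/q}.$$

The indicator of $\mathbf u\equiv\boldsymbol\rho$ is the average of $\mathrm e(\langle\mathbf z,\mathbf u-\boldsymbol\rho\rangle/q)$ over $\mathbf z\in\{0,\dots,q-1\}^m$. For every $\boldsymbol\rho$, these are unimodular multiples of the same $q^m$ $q$-characters of $\mathbf n$. Summing over $\boldsymbol\rho$ proves the lemma. ∎

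*Proof of Theorem 1:* All asymptotics are for $\varepsilon\to0$ with $d$ and $\gamma$ fixed. Put $\lambda=\log\Lambda$ and $b=2^{\lceil\lambda^{1/3}\rceil}$. Let $r$ be the least integer with $B\triangleq b^r\ge20\Lambda$, and let $Q$ be the power of two in $[drb,2drb)$. For small $\varepsilon$,
$$r=\Theta(\lambda^{2/3}),\qquad B=\Lambda^{1+o(1)}\le N_i,\qquad\log Q=O(\lambda^{1/3}),\qquad Q\ge\log(2\Lambda).$$

Apply Lemma 1 in every mode. Up to a unimodular factor, $\mathbf a(\boldsymbol\theta)$ is entrywise within $(1+\varepsilon^2)^d-1$ of
$$(\boldsymbol\Psi_1\otimes\cdots\otimes\boldsymbol\Psi_d)\big(\mathbf a_B(\varphi_1)\otimes\cdots\otimes\mathbf a_B(\varphi_d)\big).$$
Write each of the $d$ indices of the second factor in base $b$, and collect all the digits in a vector $\mathbf n\in\{0,\dots,b-1\}^{dr}$. That factor becomes $\mathrm e(\langle\mathbf n,\mathbf t\rangle)$, where $\mathbf t$ has entries $b^l\varphi_i$ for $0\le l<r$. Moreover, $\|\mathbf n\|_1<Q$.

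Apply Proposition 1 with accuracy $\varepsilon^2$. It gives at most $\Lambda\exp(C\lambda^{2/3})$ $Q$-characters, of weight at most $\exp(C\lambda^{2/3})$. The total entrywise error is at most $(1+\varepsilon^2)^d-1+\Gamma^d\varepsilon^2\le\varepsilon$. Each character is a Kronecker product of $d$ $Q$-characters in $r$ digits.

Now let $\mathcal F$ be any family of functions on $\{0,\dots,b-1\}^r$ that are bounded by one. Suppose that every $Q$-character on this cube is a combination of at most $s_0$ members of $\mathcal F$, with weight at most $A_0$. Let $\mathbf D_i$ have the columns $\Gamma^{-1}\boldsymbol\Psi\mathbf f$, where $\mathbf f\in\mathcal F$ and $\boldsymbol\Psi$ ranges over the matrices of Lemma 1. Its entries have modulus at most one, and we obtain
$$M_i\le\frac{5|\mathcal F|}{B}N_i,\qquad\|\mathbf h\|_0\le\Lambda\exp(C\lambda^{2/3})s_0^d,\qquad\|\mathbf h\|_1\le\exp(C\lambda^{2/3})A_0^d.\tag{7}$$

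*Part (b).* Let $\mathcal F$ consist of all $Q^r$ characters. Then $s_0=A_0=1$ and $|\mathcal F|/B\le(2dr)^r$, so (7) gives the claim.

*Part (a).* Choose powers of two $\mu\in[r^2,2r^2)$ and $m\in(\gamma r/(4d),\gamma r/(2d)]$. For small $\varepsilon$ we have $2\le m\le\mu\le b$. Hence $q=b/\mu$ and $\mu'=\mu(1+2/m)$ are integers, and $qm$ divides $Q$.

Partition the digit cube into at most $r!$ cells, according to the permutation $\pi$ that sorts the digits as $l_{\pi(1)}\le\dots\le l_{\pi(r)}$. Ties are broken by index. On each cell use the coordinates
$$n_1=l_{\pi(1)},\qquad n_i=l_{\pi(i)}-l_{\pi(i-1)}\quad(2\le i\le r).$$
They are nonnegative integers with sum less than $b$. The digits are partial sums of these coordinates, so a $Q$-character of the digits is a $Q$-character of $\mathbf n$.

Let $\mathcal F$ consist of the functions that equal
$$\mathrm e(\langle\mathbf n,\mathbf c\rangle/q)(\mathbf n/b)^{\boldsymbol\alpha},\qquad\mathbf c\in\{0,\dots,q-1\}^r,\quad\|\boldsymbol\alpha\|_1\le\mu',$$
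on one cell and vanish elsewhere. Then
$$|\mathcal F|\le r!\,q^r\binom{\mu'+r}{r}\le q^r(\mu'+r)^r=B\Big(1+\frac2m+\frac r\mu\Big)^r\le B\exp\Big(\frac{8d}\gamma+1\Big).$$
By (7), $M_i\le\exp(11d/\gamma)N_i$.

To expand a $Q$-character on a cell, apply Lemma 3 repeatedly, lowering the denominator along
$$Q\to Q/2\to\dots\to qm\to q.$$
The polynomial degrees add. The halving steps contribute at most $2b/(qm)=2\mu/m$, and the last step contributes at most $\mu$. The total is at most $\mu'$, so all resulting functions belong to $\mathcal F$.

At most $Q^{2\log_2Q}q^m$ characters occur on each cell. Counting all cells and all monomials gives
$$s_0\le(\mu'+r)^r\,Q^{2\log_2Q}\,q^m\le\Lambda^{o(1)}B^{m/r}\le\Lambda^{\gamma/(2d)+o(1)}.$$
The weights multiply, so
$$A_0\le3^{1+\log_2Q}\,Q^{2\log_2Q}\,q^m(4b^3)^{\mu'}\le\exp(C\lambda^{5/3}).$$
Substituting into (7) yields $\|\mathbf h\|_0\le\Lambda^{1+\gamma/2+o(1)}\le\Lambda^{1+\gamma}$ and $\|\mathbf h\|_1\le\exp(\lambda^2)$. ∎

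### A. Discussion

Under the assumptions of Theorem 1(a), every channel (1) has a representation (2) with at most $N_p\Lambda^{1+\gamma}$ nonzero coefficients and entrywise error at most $\varepsilon\sum_p|\beta_p|$. Suppose also that the gains are independent, have zero mean and finite variance, and are independent of the path parameters. Then the cross terms vanish in expectation, and the approximation $\widehat{\underline{\mathbf G}}$ satisfies
$$\mathbb E\|\underline{\mathbf G}-\widehat{\underline{\mathbf G}}\|_F^2\le\varepsilon^2\,\mathbb E\|\underline{\mathbf G}\|_F^2.$$

The RBD observations of [1] keep their Tucker form. For pilot matrix $\mathbf X$ and tone selection matrix $\mathbf F$, the three factors become $\mathbf D_1$, $\mathbf X\mathbf D_2$, and $\mathbf F\mathbf D_3$. The dictionary is separable, but the support chosen for a path need not be a Cartesian product. Proposition 1 selects the atoms of all modes jointly, so the factor $\Lambda$ is paid once.

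The theorem also has a dual form. Let $f(\boldsymbol\theta)=\mathbf c^\top\mathbf a(\boldsymbol\theta)$ be a $d$-variate trigonometric polynomial. The table $\mathbf D^\top\mathbf c$ has $O_{d,\gamma}(N)$ entries. Every value of $f$ is within $\varepsilon\|\mathbf c\|_1$ of a linear combination of at most $\Lambda^{1+\gamma}$ of them, with coefficients depending only on $\boldsymbol\theta$. Gridding methods [8], [9] read on the order of $\Lambda^d$ entries.

The proof requires $\varepsilon$ far below practical noise levels, and the redundancy constant is large. The coefficient bound in part (a) is $\varepsilon^{-o(1)}$, but it is not a constant. The coefficients are constructed from the path parameters. We do not prove that a pursuit algorithm finds them from training data.

## IV. Comparison With Other Dictionaries

Applying (3) with $u=2N_i\theta$ and $\varphi=(n-N_i/2)/(2N_i)$ shows that the twofold overcomplete DFT needs $O(\Lambda^d)$ atoms. That expansion uses a Cartesian product of neighboring frequencies. To separate the DFT from Theorem 1, we must allow arbitrary supports and coefficients.

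**Theorem 2.** *Let $d\ge2$, let $\varepsilon$ be sufficiently small in terms of $d$, and suppose all $N_i\ge\Lambda^4$. Let $R\ge1$ be an integer and let $\boldsymbol\theta$ be uniform on $[0,1)^d$. With probability at least $1-1/\Lambda$, every $\varepsilon$-representation $\mathbf h$ of $\boldsymbol\theta$ in the $R$-fold overcomplete DFT satisfies*
$$\|\mathbf h\|_0\ge c\Big(\frac{\Lambda}{\log(R\Lambda)}\Big)^{2d/(d+1)}.$$

**Theorem 3.** *Let $d\ge1$ and suppose all $N_i\ge\Lambda\ge2$. Let $\mathbf D\in\mathbb C^{N\times M}$, $M\ge N$, be any dictionary, separable or not. If a set of $\boldsymbol\theta\in[0,1)^d$ of measure at least $1/2$ has $\varepsilon$-representations with at most $s$ nonzero entries, then*
$$s\ge c\,(\Lambda/\log M)^{d/(d+1)}.$$

Taking $N_i=\lceil\Lambda^2\rceil$ in Theorem 3 shows that the exponent $1+\gamma$ in Theorem 1(a) cannot be replaced by a number below one for all $d$.

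Both proofs construct a test function that vanishes on the selected atoms but not at the path. They use the following estimate.

**Lemma 4.** *Let $z_1,\dots,z_d$ be independent and uniform, either all on $[0,1]$ or all on the unit circle. Let $p$ have degree less than $k$ in each variable, and let its largest coefficient have modulus one. For $0<\delta\le1$, with probability at least $1-d\delta$,*
$$|p(\mathbf z)|\ge\big(\delta/(6k)\big)^{dk}.$$

*Proof:* For $d=1$, write $p(z)=a\prod_\zeta(z-\zeta)$. With probability at least $1-\delta$, every root is at distance at least $\delta/(2k)$ from $z$. Treating $|\zeta|\le2$ and $|\zeta|>2$ separately gives $|z-\zeta|\ge\delta(1+|\zeta|)/(6k)$. The claim follows because $|a|\prod_\zeta(1+|\zeta|)\ge1$.

For general $d$, regard $p$ as a polynomial in $z_d$. Apply induction to the coefficient polynomial that contains the largest coefficient of $p$, and then apply the univariate case. ∎

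**Lemma 5.** *Let $d\ge2$ and let $2\le k\le\rho$ be integers. The following holds for all $\mathbf t\in[0,1]^d$ outside a set of measure at most $1/\rho$. For every set $\mathcal X$ of at most $k^{2d}$ integer points in $[-\rho,\rho]^d$, some polynomial $p$ vanishes on $\mathcal X$ and satisfies $p(\mathbf t)=1$. It has degree at most $9k^{d+1}$ in each variable and weight at most $\rho^{Ck^{d+1}}$.*

*Proof:* Let $n=k^d$, and let $\mathbf v(\mathbf x)\in\mathbb R^n$ list the monomials of degree less than $k$ in each variable. On the cube, $1\le\|\mathbf v(\mathbf x)\|_2\le H\triangleq\rho^{dk}$.

For every set $\mathcal Y$ of fewer than $n$ integer points in the cube, fix a combination $p_{\mathcal Y}$ of these monomials that vanishes on $\mathcal Y$ and has largest coefficient of modulus one. There are at most $(2\rho+1)^{dn}$ such sets. Apply Lemma 4 with $1/\delta=d\rho(2\rho+1)^{dn}$. Outside a set of measure at most $1/\rho$,
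$$|p_{\mathcal Y}(\mathbf t)|\ge\rho^{-Ck^{d+1}}\quad\text{for all }\mathcal Y.\tag{8}$$
Fix such a $\mathbf t$.

Suppose first that the vectors $\mathbf v(\mathbf x)$, $\mathbf x\in\mathcal X$, span $\mathbb R^n$. Choose $g=\lfloor n/2\rfloor$ of them with the largest $g$-dimensional volume. Let $\eta$ be the distance of any one chosen vector from the span of the other $g-1$. By maximality, every $\mathbf v(\mathbf x)$ with $\mathbf x\in\mathcal X$ is within $\eta$ of that span. Complete those $g-1$ vectors to a basis using points of $\mathcal X$. The determinant is a nonzero integer, so
$$1\le H^{g-1}\eta^{\,n-g+1},\qquad\text{and hence}\qquad\eta\ge1/H.$$
Thus any combination $\mathbf y$ of the chosen vectors has coefficients of modulus at most $H\|\mathbf y\|_2$.

Split the chosen vectors into two groups, each of size at least $\lfloor n/4\rfloor\ge n/8$. Let $\mathbf y_1,\mathbf y_2$ be the projections of $\mathbf v(\mathbf t)$ onto their spans, and let $\xi=\max_i\|\mathbf v(\mathbf t)-\mathbf y_i\|_2$. Since $\|\mathbf y_1-\mathbf y_2\|_2\le2\xi$, the coefficients of $\mathbf y_1$ are at most $2\xi H$ in modulus. Therefore
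$$1\le\|\mathbf v(\mathbf t)\|_2\le\xi+2\xi nH^2\le3\xi nH^2.$$
For the index $i$ attaining $\xi$, consider the polynomial $\langle\mathbf v(\cdot),\mathbf v(\mathbf t)-\mathbf y_i\rangle/\xi^2$. It vanishes on that group, equals one at $\mathbf t$, and has weight at most $\sqrt n/\xi\le\rho^{Ck}$.

Remove that group from $\mathcal X$ and repeat. After at most $8k^d$ rounds, the remaining vectors no longer span $\mathbb R^n$. They then lie in the span of the vectors of some subset $\mathcal Y$ with $|\mathcal Y|<n$, so $p_{\mathcal Y}$ vanishes at all remaining points. Multiply $p_{\mathcal Y}/p_{\mathcal Y}(\mathbf t)$ by the polynomials from all the rounds. The degree bound follows by addition, and the weight bound follows from (8). ∎

*Proof of Theorem 2:* Let $k=\lfloor(c_1\Lambda/\log(R\Lambda))^{1/(d+1)}\rfloor$, where $c_1>0$ is small in terms of $d$. If $k<2$, the claim holds for small $c$ because $\mathbf h\ne\mathbf 0$. Otherwise it suffices to rule out representations with $s\le k^{2d}$ atoms.

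Use the coordinates $\tau_i=RN_i\theta_i$, in which the atoms are the integer points modulo the periods $RN_i$. Modulation by a grid frequency permutes the atoms. We may therefore assume that the path lies at a uniform point $\mathbf t\in[0,1)^d$. Put $m=\lceil\Lambda\rceil^2$ and $\rho=R\lceil\Lambda\rceil^3$. Take $\mathbf t$ outside the exceptional set of Lemma 5, and suppose that a representation $\mathbf h$ with $s\le k^{2d}$ atoms exists.

*Step 1: Bounding the coefficients.* Let $\mathbf y=\mathbf D\mathbf h$, so that $\|\mathbf y\|_2\le2\sqrt N$. Fix a selected frequency $\boldsymbol\theta'$. Any other selected frequency $\boldsymbol\theta''$ differs from it in some mode $i$ by a circular distance $\delta\in[1/(RN_i),1/2]$. The integer
$$l=\Big\lceil\frac1{4\max\{\delta,2s/N_i\}}\Big\rceil$$
satisfies $l\le N_i/(2s)$ and $1/(8Rs)\le l\delta\le3/4$. With $\mathbf u_i$ the $i$th unit vector, consider the filter
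$$y(\mathbf n)\mapsto\frac{y(\mathbf n+l\mathbf u_i)-\mathrm e(l\theta_i'')\,y(\mathbf n)}{\mathrm e(l\theta_i')-\mathrm e(l\theta_i'')}.$$
It removes $\boldsymbol\theta''$, preserves $\boldsymbol\theta'$, and has $\ell_2$ operator norm at most $4Rs$. After $s-1$ such filters, only $\boldsymbol\theta'$ remains, on a box with sides at least $N_i/2$. Since $s\le(c_1\Lambda/\log(R\Lambda))^2$, it follows that
$$\|\mathbf h\|_1\le2^{d+1}s(4Rs)^s\le\exp(\Lambda^2).\tag{9}$$

*Step 2: Constructing the test function.* The periods exceed $2\rho+1$, so each selected atom has at most one representative in $[-\rho,\rho]^d$. Apply Lemma 5 to these representatives. Let $p$ be the resulting polynomial, $A$ its weight, and $K=9k^{d+1}$. Define
$$\phi(\boldsymbol\tau)=p(\boldsymbol\tau)\prod_i\mathrm e\Big(\frac{\tau_i-t_i}{2R}\Big)\operatorname{sinc}^m\Big(\frac{\tau_i-t_i}{mR}\Big).$$
Inside the cube, $|\phi|\le A\rho^{dK}$. For $u=\|\boldsymbol\tau\|_\infty>\rho$,
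$$|\phi(\boldsymbol\tau)|\le Au^{dK}(mR/u)^m\le A\rho^{dK}\Lambda^{-m}(\rho/u)^{d+1},$$
where we used $m-dK\ge d+1$.

For small $c_1$ we have $CA\rho^{dK+d}\le\rho^{Ck^{d+1}}\le\varepsilon^{-1/2}$. Hence $\|\phi\|_{L^1}\le\varepsilon^{-1/2}$. Also, on any translate of $\mathbb Z^d$, the sum of $|\phi|$ over the points outside the cube is at most $\varepsilon^{-1/2}\Lambda^{-m}$.

Let $\Phi$ be the periodization of $\phi$ with periods $RN_i$. Then $|\Phi(\mathbf t)-1|$, and the value of $|\Phi|$ at every selected atom, are at most $\varepsilon^{-1/2}\Lambda^{-m}$. The Fourier transform of $\phi$ is continuous and vanishes outside $(0,1/R)^d$. Thus $\Phi(\boldsymbol\tau)=\mathbf c^\top\mathbf a(\boldsymbol\theta)$ for a vector with $\|\mathbf c\|_2\le\|\phi\|_{L^1}/\sqrt N$.

Applying $\mathbf c^\top$ to the representation error gives
$$1\le\varepsilon^{1/2}+(1+\|\mathbf h\|_1)\,\varepsilon^{-1/2}\Lambda^{-m}.$$
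By (9) and $m\ge\Lambda^2$, the right side tends to zero as $\varepsilon\to0$, uniformly in $R$. This is a contradiction. ∎

*Proof of Theorem 3:* We may assume that $s$ is an integer with $1\le s<\Lambda$. Let $k=\lfloor s^{1/d}\rfloor+1$, so that $k^d>s$ and $k\le N_i$. For each set $\mathcal T$ of $s$ atoms, choose a vector $\mathbf c_{\mathcal T}$ supported on $\{0,\dots,k-1\}^d$ with $\mathbf c_{\mathcal T}^\top\mathbf D_{\mathcal T}=\mathbf 0$ and $\|\mathbf c_{\mathcal T}\|_\infty=1$.

If $\boldsymbol\theta$ has an $\varepsilon$-representation supported in $\mathcal T$, then $|\mathbf c_{\mathcal T}^\top\mathbf a(\boldsymbol\theta)|\le\varepsilon N$. Apply Lemma 4 with $\delta=1/(4dM^s)$. On a set of measure at least $3/4$, all these quantities are at least $(\delta/(6k))^{dk}$. This set meets the set in the hypothesis, so
$$\Lambda\le\log N+dk\log(24dkM^s)\le Cs^{1+1/d}\log M.\qquad∎$$

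## V. Conclusion

At sufficiently high accuracy, and for mode sizes at least $\log^2(1/\varepsilon)$, factor matrices of constant redundancy represent every propagation path with $\log^{1+\gamma}(1/\varepsilon)$ atoms in any fixed number of modes. With at least two modes, mode sizes at least $\log^4(1/\varepsilon)$, and $\gamma<(d-1)/(d+1)$, this beats every selection from an overcomplete DFT of fixed oversampling, for most paths, by a power of $\log(1/\varepsilon)$. The suggestion in [1] that designed factors can improve on the overcomplete DFT is thus correct at the level of sparse approximation.

Three questions remain open. The first is the optimal exponent for each fixed $d$. The second is whether redundancy close to one suffices. The third is whether related dictionaries give gains at practical accuracies when the coefficients must be recovered from pilots.
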